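# Compressive Classification of Nonzero-Mean Gaussians: A Quadratic Law for Exponential Error Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many designed linear measurements are needed for the misclassification probability of a low-rank Gaussian mixture to decay exponentially with the signal-to-noise ratio. The source consists of $L$ generic nonzero-mean classes of rank $r$ in $\mathbb R^N$. Random kernels need $2r+1$ measurements, and one designed measurement suffices for two classes. With $\ell=Lr/N$, we show that the optimal number is $(1+o(1))\min\{\ell^2,\,2r+1\}$ whenever $N/r$ and $\ell$ tend to infinity. The same expression is correct up to absolute constants whenever $N>2r$ and $\ell\ge1$. Design therefore ceases to help at about $N\sqrt{2/r}$ classes. Below this point, kernels built from covering designs are optimal to first order. We also give an exact result: for $N=kr+1$ and large $r$, at least $L(L-1)/(k(k-1))$ measurements are necessary, and this number suffices if and only if a Steiner system $S(2,k,L)$ exists. The converses hold for the true error probability and for all real kernels.

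## I. Introduction

### A. The Cost of Infinite Diversity-Order

A low-rank Gaussian class with nonzero mean is supported on an affine subspace. Reboredo, Renna, Calderbank and Rodrigues [1] observed that, when the measured affine subspaces of two classes do not meet, the misclassification probability decays exponentially in $1/\sigma^2$, where $\sigma^2$ is the noise variance. The diversity-order is then infinite. For two generic classes of rank $r$, a random kernel needs $2r+1$ measurements to achieve this, while a designed kernel needs one.

We ask what becomes of this advantage as classes are added:

> *How many designed measurements give infinite diversity-order for $L$ classes, and at what value of $L$ does design stop helping?*

Geometrically, we seek the smallest dimension of a linear image of $\mathbb R^N$ in which $L$ generic $r$-dimensional affine subspaces remain pairwise disjoint.

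### B. Prior Work

The closest work is [1]. Its multiple-class algorithm for nonzero means (Table II) selects one measurement for each pair of classes, and so uses up to $\binom L2$ measurements. No optimality claim is made for it.

The later paper [2] treats zero-mean classes, for which the diversity-order is always finite. It shows that $\min\{L-1,r+1\}$ designed measurements remove the error floor. Reference [3] extends the conditions for exponential decay to random kernels with side information. Reference [4] studies linear and affine subspace classifiers when the number of classes grows with the signal-to-noise ratio. We know of no earlier lower bound on the number of designed measurements needed for exponential decay.

Several of our tools are borrowed. The asymptotics of covering designs are due to Erdős and Hanani [5]. Our simplest converse is a linear-algebraic version of Schönheim's double count [6]. It uses an incidence inequality of the kind that defines subspace designs [7]. Linearizing algebraic dependence by derivations is classical in matroid theory [8]. Conditioning on a random subset of the variables is inspired by correlation rounding [9].

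### C. Contributions of the Article

Let $M_\infty$ be the least number of measurements that gives exponential decay. Let $\ell=Lr/N$, which we call the *load* of the source. The contributions are:

1. The law $M_\infty\sim\min\{\ell^2,2r+1\}$ as $N/r\to\infty$ and $\ell\to\infty$, with no restriction on the relative rates (Theorem 5).
2. Bounds that agree up to absolute constants for all parameters (Theorem 2).
3. A characterization, for large rank, of when the combinatorial lower bound is attained exactly (Theorem 3).

The construction is simple, and it improves the pairwise count of [1] by a factor of about $N^2/(2r^2)$. The main work is the converse (Theorem 4). The $\binom L2$ pairwise conditions on the kernel are far from independent, and treating them as independent would overestimate $\ell^2$ by a factor $N/r$.

### D. Structure of the Article

Section II formulates the problem, and Section III gives the design. Section IV presents the lower bounds, and Section V combines them into the quadratic law. Section VI discusses what remains open. The proofs are in the Appendices.

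### E. Notation

We write $[L]=\{1,\dots,L\}$ and $x^+=\max\{x,0\}$. The relation $f\sim g$ means $f/g\to1$. For a subfield $K\subseteq\mathbb R$, $\operatorname{td}_K(\cdot)$ is the transcendence degree over $K$ of the field generated by the entries of the arguments. A subspace is *defined over* $K$ if it is spanned by vectors with entries in $K$.

## II. The Compressive Classification Problem

The measurement model is that of [1]:
$$
\mathbf y=\mathbf\Phi\mathbf x+\mathbf n,\qquad \mathbf\Phi\in\mathbb R^{M\times N},\qquad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I).
$$
There are $L\ge2$ classes. Class $i$ has prior probability $P_i>0$, mean $\boldsymbol\mu_i$ and covariance $\mathbf\Sigma_i=\mathbf A_i\mathbf A_i^T$, where $\mathbf A_i\in\mathbb R^{N\times r}$. We write $P_{err}$ for the error probability of the maximum-a-posteriori classifier, and set
$$
\mathcal N_i=\operatorname{Null}(\mathbf A_i^T),\qquad \mathbf G_i=\mathbf\Phi\mathbf A_i,\qquad \mathcal U_i=\operatorname{Null}(\mathbf G_i^T)\subseteq\mathbb R^M .
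$$
Thus $\mathcal U_i$ consists of the combinations of measurements that are constant on class $i$ in the absence of noise.

We call $\mathbf\Phi$ *separating* if the affine subspaces $\mathbf\Phi\boldsymbol\mu_i+\operatorname{im}\mathbf G_i$ are pairwise disjoint. Equivalently, for every $i\ne j$ there is a vector
$$
\boldsymbol\psi_{ij}\in\mathcal U_i\cap\mathcal U_j\quad\text{with}\quad \boldsymbol\psi_{ij}^T\mathbf\Phi(\boldsymbol\mu_i-\boldsymbol\mu_j)\neq0. \tag{1}
$$

The first half of the next statement is essentially [1, Theorem 3]. The second half shows that the condition governs the true error probability as well as its Bhattacharyya bound.

**Proposition 1.** If $\mathbf\Phi$ is separating, then $P_{err}=O(e^{-c/\sigma^2})$ for some $c>0$. Otherwise $P_{err}\ge c\,\sigma^M$ for some $c>0$ and all $\sigma\le1$.

*Proof.* See Appendix A. ∎

We assume throughout that the source is *generic*, meaning that the entries of all the $\mathbf A_i$ and $\boldsymbol\mu_i$ are algebraically independent over $\mathbb Q$. This holds with probability one under any joint density.

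If $N\le2r$, the affine supports of any two classes already meet in $\mathbb R^N$, and no kernel is separating. We therefore assume $N>2r$ and put
$$
k=\left\lfloor\frac{N-1}{r}\right\rfloor\ge2,\qquad \ell=\frac{Lr}{N}.
$$
Finally, $M_\infty$ is the least $M$ for which a separating kernel exists. The kernel may depend on the source in any way.

## III. Measurement Design

Any $k$ of the null spaces $\mathcal N_i$ share a nonzero vector. One measurement along that vector separates all pairs among those $k$ classes. Let $\operatorname{Cov}(L,k)$ be the least number of subsets of $[L]$ of size at most $k$, called blocks, such that every pair lies in a block.

**Theorem 1.** For every generic source,
$$
M_\infty\le\min\{\operatorname{Cov}(L,k),\ 2r+1\}.
$$
The first bound is attained by a kernel with one row in $\bigcap_{i\in\mathcal B}\mathcal N_i$ for each block $\mathcal B$ of an optimal covering.

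*Proof.* See Appendix A. ∎

For example, take $N=10001$, $r=100$ and $L=500$, so that $k=100$. Split the classes into 25 groups of 20, and identify the groups with the points of the affine plane of order 5. Its 30 lines give a separating kernel with 30 rows. A random kernel needs 201 rows.

## IV. Lower Bounds on the Number of Measurements

### A. Arbitrary Parameters

If $\ell<1$, then $L\le k$ and $M_\infty=1$. The following theorem gives the order of $M_\infty$ in all other cases.

**Theorem 2.** For every generic source with $\ell\ge1$,
$$
\tfrac14\min\{\ell^2,\,2r\}\ \le\ M_\infty\ \le\ \min\{10\,\ell^2,\,2r+1\}.
$$

*Proof.* See Appendix C. ∎

### B. Classes of Large Rank

A Steiner system $S(2,k,L)$ is a family of $k$-subsets of $[L]$ that contains every pair exactly once. It has
$$
M_S=\frac{L(L-1)}{k(k-1)}
$$
blocks.

**Theorem 3.** Write $N=kr+s$. Suppose that $L\ge k$ and $r\ge M_S(kM_S+s)$. Then every generic source has $M_\infty\ge M_S$, with equality if and only if a Steiner system $S(2,k,L)$ exists.

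*Proof.* See Appendix C. ∎

An optimal kernel can therefore be forced to carry a combinatorial structure, although the source has none:

- Seven classes with $N=3r+1$ and $r\ge154$ need exactly 7 measurements, which can be taken from the lines of the Fano plane.
- For large $r$, 111 classes with $N=11r+1$ need more than 111 measurements, because there is no projective plane of order 10 [10].

### C. Number of Measurements Comparable to the Rank

The counting argument behind Theorems 2 and 3 loses a factor when $M$ is comparable to $r$. It gives nothing when $M>r$, since every $\mathcal U_i$ is then nonzero for every kernel. The next theorem applies in this range too.

**Theorem 4.** Consider a generic source and an integer $M$ with $M_\infty\le M<2r$. Put
$$
\lambda=\frac{(L-1)\,r}{N-r+L},\qquad g=\min\{r,\ 2r-M\}.
$$
Then
$$
M(N-M)\ \ge\ L\lambda r\left[1-\frac{r\min\{M,r\}}{gN}-\frac{2\sqrt{r(\lambda+2)}}{g}-\frac1L\right]. \tag{2}
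$$

*Proof.* See Appendix D. ∎

The terms of (2) have the following meaning:

- The left side counts the degrees of freedom in the row space of the kernel.
- For each $i$, the vectors $\boldsymbol\psi_{ij}$ span at least $\lambda$ dimensions.
- Each of these dimensions costs about $r$ degrees of freedom when $N\gg r$. The proof reveals the classes in random order. Once a small fraction of them is known, the vectors $\boldsymbol\psi_{ij}$ have little freedom left to adapt to a new class.

## V. The Quadratic Law

**Theorem 5.** Consider any sequence of generic sources.

(i) If $N/r\to\infty$ and $Lr/N\to\infty$, then
$$
M_\infty\sim\min\left\{\Big(\frac{Lr}{N}\Big)^2,\ 2r+1\right\}.
$$

(ii) If $k$ is fixed, $N/r\to k$, $L\to\infty$ and $L^2\le k(k-1)r$, then
$$
M_\infty\sim\frac{L^2}{k(k-1)} .
$$

*Proof.* See Appendix E. ∎

In the low-rank regime of part (i), this has three consequences.

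- **Two designs suffice.** The better of a covering design and a random kernel is optimal to first order. No combination of the two improves on it.
- **Design stops helping at $L\approx N\sqrt{2/r}$.** Beyond this number of classes, no kernel saves a fixed fraction of the $2r+1$ random measurements.
- **Adaptivity gives a quadratic saving.** Suppose that each row may depend on earlier outcomes. Take up to $k$ surviving classes, and measure along a common null vector $\boldsymbol\phi$ as in Theorem 1. Among these classes, keep only the one whose value $\boldsymbol\phi^T\boldsymbol\mu_i$ is closest to the outcome. The true class is discarded with exponentially small probability, and the procedure ends after $\lceil (L-1)/(k-1)\rceil\sim\ell$ measurements. A fixed kernel needs about $\ell^2$ when $\ell^2\le2r$.

## VI. Concluding Remarks

The number of measurements needed for infinite diversity-order grows as the square of the load until it reaches the number needed by random kernels. We have determined it up to constants for all parameters, and to first order in the two regimes of Theorem 5.

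We have not determined the leading constant in the remaining regimes. In particular, the hypothesis $N/r\to k$ in Theorem 5(ii) cannot be dropped, as the following example shows.

Let $8r/3<N\le3r$, so that $k=2$. Fix four rational planes $\mathcal V_1,\dots,\mathcal V_4\subset\mathbb R^3$, no three containing a common line. For four classes, the conditions $\mathbf\Phi^T\mathcal V_i\subseteq\mathcal N_i$ are $8r$ homogeneous linear equations in $3N$ unknowns. They have a nonzero solution over the field generated by the $\mathbf A_i$.

If this solution had rank 2, at least two planes would map onto $\operatorname{im}\mathbf\Phi^T$, and every plane would have a nonzero image. If it had rank 1, at least three planes would map onto $\operatorname{im}\mathbf\Phi^T$. In both cases three of the $\mathcal N_i$ would share a nonzero vector, which is impossible for $N\le3r$. So the rank is 3, and the lines $\mathcal V_i\cap\mathcal V_j$ supply the vectors in (1).

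Three measurements thus separate any four classes. This gives $M_\infty\le3\operatorname{Cov}(L,4)\sim L^2/4$, about half of $\operatorname{Cov}(L,2)$. Finding the best construction of this kind for each non-integer $N/r$ is an open problem.

## Appendix A: Proofs of Proposition 1 and Theorem 1

*Proposition 1.* Let $p_i$ be the density of $\mathbf y$ in class $i$, and let $e_{ij}=\int\min\{P_ip_i,P_jp_j\}$. Since $P_{err}=\int(\sum_iP_ip_i-\max_iP_ip_i)$,
$$
\max_{i<j}e_{ij}\le P_{err}\le\sum_{i<j}e_{ij}.
$$

Suppose (1) holds. In classes $i$ and $j$, the statistic $\boldsymbol\psi_{ij}^T\mathbf y$ is Gaussian with variance $\sigma^2\|\boldsymbol\psi_{ij}\|^2$, and the two means differ. Thresholding at the midpoint has error $O(e^{-c/\sigma^2})$, and this bounds $e_{ij}$.

Suppose instead that $\mathbf y_0$ lies in the affine subspaces of both $i$ and $j$. Write $p_i$ as a product of scalar Gaussian densities in an eigenbasis of $\mathbf G_i\mathbf G_i^T$. On the ball $\|\mathbf y-\mathbf y_0\|\le\sigma\le1$, each factor is bounded below by a positive constant independent of $\sigma$. The same holds for $p_j$, so $e_{ij}\ge c\sigma^M$. ∎

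*Theorem 1.* For a block $\mathcal B$, the space $\bigcap_{i\in\mathcal B}\mathcal N_i$ has dimension at least $N-kr\ge1$. It is defined over $\mathbb Q(\mathbf A_1,\dots,\mathbf A_L)$. Choose in it a nonzero vector $\boldsymbol\phi_{\mathcal B}$ with entries in this field.

The entries of the means are algebraically independent over this field. Hence $\boldsymbol\phi_{\mathcal B}^T(\boldsymbol\mu_i-\boldsymbol\mu_j)\ne0$ for $i\ne j$, and the kernel with rows $\boldsymbol\phi_{\mathcal B}^T$ satisfies (1).

For the second bound, each matrix $[\mathbf A_i,\mathbf A_j,\boldsymbol\mu_i-\boldsymbol\mu_j]$ has rank $2r+1$. A Gaussian kernel with $2r+1$ rows almost surely preserves all these ranks, and is then separating. ∎

## Appendix B: Two Counting Lemmas

We use the standard fact that the $m\times r$ matrices of rank at most $q\le\min\{m,r\}$ form a variety over $\mathbb Q$ of codimension $(m-q)(r-q)$.

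**Lemma 1.** Let $\mathcal T\subseteq\mathbb R^N$ be an $m$-dimensional subspace defined over $K$, and let $0\le w\le\dim(\mathcal T\cap\mathcal N_i)$. Then
$$
\operatorname{td}_K(\mathbf A_i)\le Nr-w(r-m+w).
$$

*Proof.* We may assume $r-m+w>0$. Choose an invertible matrix over $K$ whose first $m$ rows span $\mathcal T$, and multiply $\mathbf A_i$ by it on the left. This does not change $\operatorname{td}_K(\mathbf A_i)$. The first $m$ rows of the product have rank at most $m-w$, a condition of codimension $w(r-m+w)$. ∎

**Lemma 2.** Let $\mathcal T\subseteq\mathbb R^N$ be any $m$-dimensional subspace.

(a) If $0\le w_j\le\dim(\mathcal T\cap\mathcal N_j)$ for all $j$, then $\sum_jw_j(r-m+w_j)\le m(N-m)$.

(b) If $\mathcal T\subseteq\mathcal N_i$, then $\mathcal T\cap\mathcal N_j\ne\{\mathbf 0\}$ for at most $\rho m$ indices $j\ne i$, where $\rho=(N-r+L)/r$.

*Proof.* The reduced echelon basis of $\mathcal T$ generates a field $K$ of transcendence degree at most $m(N-m)$. By genericity,
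$$
LNr\le m(N-m)+\sum_j\operatorname{td}_K(\mathbf A_j),
$$
and Lemma 1 gives (a).

For (b), suppose there are $n'$ such indices. Take $w_j=1$ for these, $w_i=m$, and zero otherwise. Then $mr+n'(r-m+1)\le m(N-m)$, so $n'r\le m(N-r+L)$. ∎

*Normalization.* Row operations and additional rows preserve separation. For $M_\infty\le M\le N$, we may therefore take a separating $\mathbf\Phi$ of rank $M$ in reduced echelon form. Then
$$
\operatorname{td}_{\mathbb Q}(\mathbf\Phi)\le M(N-M). \tag{3}
$$
We do so from now on, and write $u_i=\dim\mathcal U_i$.

The map $\mathbf\Phi^T$ is injective and sends $\mathcal T\cap\mathcal U_j$ onto $\mathbf\Phi^T\mathcal T\cap\mathcal N_j$. Hence both lemmas apply to subspaces $\mathcal T\subseteq\mathbb R^M$, with $\mathcal U_j$ in place of $\mathcal N_j$. In Lemma 1, the field $K$ must then contain the entries of $\mathbf\Phi$.

## Appendix C: Proofs of Theorems 2 and 3

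*Theorem 2.* For the upper bound, split the classes into groups of size at most $\lfloor k/2\rfloor$. Since $\lfloor k/2\rfloor\ge(k+1)/4\ge N/(4r)$, at most $4\ell+1$ groups are needed. The unions of two groups form a covering with at most $2\ell(4\ell+1)\le10\ell^2$ blocks. Now apply Theorem 1.

For the lower bound, suppose $M=M_\infty\le r/2$. Lemma 2(a) gives
$$
\sum_j\dim(\mathcal T\cap\mathcal U_j)\le\frac{2N}{r}\dim\mathcal T\qquad\text{for all }\mathcal T\subseteq\mathbb R^M.
$$
For $\mathcal T=\mathcal U_i$, every summand is positive by (1), so $u_i\ge\ell/2$. Taking $\mathcal T=\mathbb R^M$ then gives $L\ell/2\le2NM/r$, that is, $M\ge\ell^2/4$. ∎

*Theorem 3.* Suppose $M=M_\infty\le M_S$. For $\mathcal T\subseteq\mathbb R^M$, define
$$
f(\mathcal T)=k\dim\mathcal T-\sum_j\dim(\mathcal T\cap\mathcal U_j).
$$
We claim that $f\ge0$. If $f(\mathcal T)<0$ and $m=\dim\mathcal T$, then Lemma 2(a) gives
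$$
(km+1)(r-m+1)\le m(kr+s-m).
$$
This rearranges to $r\le(k-1)m(m-1)+ms-1$, which contradicts the hypothesis because $m\le M_S$.

The inequalities $f(\mathcal U_i)\ge0$ and $f(\mathbb R^M)\ge0$, together with (1), give
$$
(k-1)u_i\ge\sum_{j\ne i}\dim(\mathcal U_i\cap\mathcal U_j)\ge L-1,\qquad kM\ge\sum_iu_i. \tag{4}
$$
Hence $M\ge M_S$.

If $M=M_S$, equality holds throughout (4). So $f(\mathcal U_i)=0$ for all $i$, and each $\mathcal U_i\cap\mathcal U_j$ is a line. The function $f$ is submodular, because $\dim\mathcal T$ is modular and $\dim(\mathcal T\cap\mathcal U_j)$ is supermodular. Therefore
$$
f(\mathcal U_i\cap\mathcal U_j)+f(\mathcal U_i+\mathcal U_j)\le f(\mathcal U_i)+f(\mathcal U_j)=0,
$$
and $f(\mathcal U_i\cap\mathcal U_j)=0$.

Each line $\mathcal U_i\cap\mathcal U_j$ thus lies in exactly $k$ of the subspaces $\mathcal U_h$. Take their indices as a block. Any two indices in a block determine its line, so every pair lies in exactly one block. The blocks form an $S(2,k,L)$.

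Conversely, a Steiner system gives $M_\infty\le M_S$ by Theorem 1. ∎

## Appendix D: Proof of Theorem 4

Put $n=L-1$ and $a=g/r\in(0,1]$. Note that $\lambda=n/\rho$. Fix vectors $\boldsymbol\psi_{ij}$ as in (1), and let $\boldsymbol\phi_{ij}=\mathbf\Phi^T\boldsymbol\psi_{ij}$. This is a nonzero vector in $\mathcal N_i\cap\mathcal N_j$.

### A. The Relations Satisfied by One Class

For $J\subseteq[L]$, let $K_J$ be the field generated by the entries of $\mathbf\Phi$ and of the $\mathbf A_j$ with $j\in J$. For $i\notin J$, define
$$
\delta(i|J)=Nr-\operatorname{td}_{K_J}(\mathbf A_i).
$$
Transcendence degree is additive in towers. So genericity and (3) give, for every ordering $\pi$ of the classes,
$$
\sum_{t=0}^{n}\delta\big(\pi_{t+1}\,\big|\,\{\pi_1,\dots,\pi_t\}\big)\le M(N-M). \tag{5}
$$

We use the following standard fact in characteristic zero [11, Ch. VIII, §5]. Let $K\subseteq\mathbb R$ be a subfield and let $\mathbf v\in\mathbb R^p$. As $\partial$ ranges over the derivations $\mathbb R\to\mathbb R$ that vanish on $K$, the vectors $\partial\mathbf v$ form a subspace of dimension $\operatorname{td}_K(\mathbf v)$, defined over $K(\mathbf v)$. It is the null space of the Jacobian at $\mathbf v$ of the polynomials over $K$ that vanish at $\mathbf v$.

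Accordingly, set
$$
\Omega(i|J)=\{\mathbf Z\in\mathbb R^{N\times r}:\operatorname{tr}(\mathbf Z^T\partial\mathbf A_i)=0\text{ for every derivation }\partial\text{ vanishing on }K_J\}.
$$
This space has dimension $\delta(i|J)$, is defined over $K_{J\cup\{i\}}$, and increases with $J$. For every $j\ne i$, whether or not $j\in J$, set
$$
\mathcal Y(i,j|J)=\{\mathbf x\in\mathbb R^r:\boldsymbol\phi_{ij}\mathbf x^T\in\Omega(i|J)\},\qquad b(i,j|J)=\dim\mathcal Y(i,j|J).
$$

Lemma 1 with $\mathcal T=\mathbb R^M$ gives $\delta(i|\emptyset)\ge u_i(r-M+u_i)$. Lemma 2(b) with $\mathcal T=\mathcal U_i$ gives $u_i\ge\lambda$. It follows that
$$
\delta(i|\emptyset)\ge\lambda(r-M)^+,\qquad u_i\le(M-r)^++\sqrt{\delta(i|\emptyset)}. \tag{6}
$$

### B. A Packing Inequality

**Lemma 3.** For $i\notin J$, $\ \sum_{j\ne i}b(i,j|J)\le\rho\,\delta(i|J)$.

*Proof.* For $1\le h\le r$, let $E_h=\{j\ne i:b(i,j|J)\ge h\}$, and let $m_h$ be the dimension of the span of $\{\boldsymbol\phi_{ij}:j\in E_h\}$. This span lies in $\mathcal N_i$, so Lemma 2(b) gives $|E_h|\le\rho m_h$.

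Choose a basis among the vectors indexed by $E_r$, extend it within $E_{r-1}$, and continue down to $E_1$. This yields a set $I$ such that the $\boldsymbol\phi_{ij}$ with $j\in I$ are linearly independent and $|I\cap E_h|=m_h$ for every $h$.

The subspaces $\{\boldsymbol\phi_{ij}\mathbf x^T:\mathbf x\in\mathcal Y(i,j|J)\}$, $j\in I$, form a direct sum inside $\Omega(i|J)$. Hence
$$
\delta(i|J)\ge\sum_{j\in I}b(i,j|J)=\sum_hm_h\ge\frac1\rho\sum_h|E_h|=\frac1\rho\sum_{j\ne i}b(i,j|J).\qquad∎
$$

### C. The Effect of Revealing One More Class

**Lemma 4.** Let $i\ne j$ lie outside $J$. Put $b=b(i,j|J)$ and $\gamma=b(i,j|J\cup\{j\})-b$. Then
$$
a(r-b)-\sqrt{\delta(i|\emptyset)}-\sqrt{\delta(j|J\cup\{i\})+M}\ \le\ \gamma\ \le\ \delta(i|J\cup\{j\})-\delta(i|J).
$$

*Proof.* Write $\mathcal Y=\mathcal Y(i,j|J)$ and $\mathcal Y'=\mathcal Y(i,j|J\cup\{j\})$. The map $\mathbf x\mapsto\boldsymbol\phi_{ij}\mathbf x^T$ induces an injection of $\mathcal Y'/\mathcal Y$ into $\Omega(i|J\cup\{j\})/\Omega(i|J)$. This proves the upper bound.

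For the lower bound, let
$$
\mathcal X=\{\mathbf x\in\mathbb R^r:\mathbf G_i\mathbf x\in\operatorname{im}\mathbf G_j\},\qquad\text{so that}\qquad\mathcal X^\perp=\mathbf G_i^T\mathcal U_j .
$$
Suppose $\mathbf G_i\mathbf x=\mathbf G_j\mathbf x'$, and apply a derivation $\partial$ that vanishes on $K_{J\cup\{j\}}$. Since $\partial\mathbf\Phi=\mathbf 0$ and $\partial\mathbf G_j=\mathbf 0$,
$$
\mathbf\Phi(\partial\mathbf A_i)\mathbf x+\mathbf G_i\,\partial\mathbf x=\mathbf G_j\,\partial\mathbf x'.
$$
Multiplying by $\boldsymbol\psi_{ij}^T$ leaves $\boldsymbol\phi_{ij}^T(\partial\mathbf A_i)\mathbf x=0$. Thus $\mathcal X\subseteq\mathcal Y'$, and $\dim(\mathcal X+\mathcal Y)\le b+\gamma$. With $c=r-b$, this reads
$$
\dim\big(\mathbf G_i^T\mathcal U_j\cap\mathcal Y^\perp\big)\ge c-\gamma\ge0. \tag{7}
$$

Now let $\mathcal T=\{\boldsymbol\psi\in\mathbb R^M:\mathbf G_i^T\boldsymbol\psi\in\mathcal Y^\perp\}$. It has three properties:

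- Its dimension is at most $u_i+c$.
- By (7), $\dim(\mathcal T\cap\mathcal U_j)\ge c-\gamma$.
- It is defined over $K=K_{J\cup\{i\}}(\boldsymbol\psi_{ij})$, because $\mathbf G_i$, $\boldsymbol\phi_{ij}$ and $\Omega(i|J)$ are.

Lemma 1 with $w=c-\gamma$ gives $\operatorname{td}_K(\mathbf A_j)\le Nr-(c-\gamma)(r-u_i-\gamma)$. The field $K$ has transcendence degree at most $M$ over $K_{J\cup\{i\}}$. Therefore
$$
(c-\gamma)(r-u_i-\gamma)\le\delta(j|J\cup\{i\})+M,
$$
and so
$$
\gamma\ge\min\{c,\ r-u_i\}-\sqrt{\delta(j|J\cup\{i\})+M}.
$$
By (6), $r-u_i\ge g-\sqrt{\delta(i|\emptyset)}$. Finally, $\min\{c,g\}\ge ac$ because $0\le c\le r$. ∎

### D. Averaging over the Order of the Classes

Let $(i,j_1,\dots,j_n)$ be a uniformly random ordering of $[L]$, and let $J_t=\{j_1,\dots,j_t\}$. Define $D_t=\mathbb E\,\delta(i|J_t)$ for $0\le t\le n$. The sequence $D_t$ is nondecreasing. Averaging (5) gives
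$$
\sum_{t=0}^nD_t\le M(N-M). \tag{8}
$$
For $1\le t\le n$, put
$$
\beta_t=\mathbb E\,b(i,j_t|J_{t-1}),\qquad \gamma_t=\mathbb E\,b(i,j_t|J_t)-\beta_t .
$$

Apply Lemma 3 with $J=J_t$ and take expectations. By symmetry, each of $j_1,\dots,j_t$ contributes $\beta_t+\gamma_t$. Each of the other $n-t$ indices contributes at least $\beta_t$, since $b(i,j|J_t)\ge b(i,j|J_{t-1})$. Hence
$$
n\beta_t+t\gamma_t\le\rho D_t. \tag{9}
$$

The set $J_{t-1}\cup\{i\}$ has $t$ elements, so $\mathbb E\,\delta(j_t|J_{t-1}\cup\{i\})=D_t$. Lemma 4 and Jensen's inequality give
$$
a(r-\beta_t)-\sqrt{D_0}-\sqrt{D_t+M}\ \le\ \gamma_t\ \le\ D_t-D_{t-1}. \tag{10}
$$

Set
$$
\varepsilon=2\sqrt{r(\lambda+2)},\qquad R=\lambda\Big(r-\frac\varepsilon a\Big),\qquad z_t=(R-D_t)^+ .
$$
The sequence $z_t$ is nonincreasing. We claim that
$$
\rho z_t\le\Big(\frac na-t\Big)(z_{t-1}-z_t),\qquad 1\le t\le n. \tag{11}
$$

This is clear if $z_t=0$, since $n/a\ge t$. If $z_t>0$, then $D_0\le D_t<\lambda r$. As $M<2r$, the two square roots in (10) sum to at most $\varepsilon$. Thus $\beta_t\ge r-(\gamma_t+\varepsilon)/a$. Substituting in (9) and using $n=\rho\lambda$ gives
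$$
\rho(R-D_t)\le(n/a-t)\gamma_t.
$$
Since $\gamma_t\le D_t-D_{t-1}=z_{t-1}-z_t$, the claim follows.

Summing (11) by parts,
$$
\rho\sum_{t=1}^nz_t\le\frac na z_0-\sum_{t=0}^{n-1}z_t-\Big(\frac na-n\Big)z_n\le\frac na z_0-\sum_{t=1}^nz_t .
$$
We have $\rho+1\ge N/r$, and (6) gives $z_0\le\lambda\min\{M,r\}$. Consequently
$$
\sum_{t=0}^nz_t\le z_0\Big(1+\frac{n}{a(\rho+1)}\Big)\le\lambda r+\frac{L\lambda r^2\min\{M,r\}}{gN}.
$$
Finally, $D_t\ge R-z_t$ and $R=\lambda r(1-\varepsilon/g)$. Inserting these bounds in (8) gives (2). ∎

## Appendix E: Proof of Theorem 5

We use the theorem of Erdős and Hanani [5]: for fixed $q\ge2$, $\operatorname{Cov}(v,q)\sim v^2/(q(q-1))$ as $v\to\infty$.

### A. Part (i), Upper Bound

Here $k\sim N/r\to\infty$. Fix $q$, and split the classes into $v=\lceil L/\lfloor k/q\rfloor\rceil$ groups of size at most $\lfloor k/q\rfloor$. Then $v\sim q\ell\to\infty$. A covering of the groups by $q$-subsets induces a covering of the classes by blocks of size at most $k$. So
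$$
\operatorname{Cov}(L,k)\le(1+o(1))\frac{q}{q-1}\,\ell^2 .
$$
Since $q$ is arbitrary, Theorem 1 gives $M_\infty\le(1+o(1))\min\{\ell^2,2r+1\}$.

### B. Part (i), Lower Bound

Suppose that, along a subsequence,
$$
M=M_\infty\le(1-\eta)\min\{\ell^2,2r+1\}\qquad\text{for a fixed }\eta\in(0,1). \tag{12}
$$
Then $M\le2r$. Passing to a further subsequence, either $r$ is bounded or $r\to\infty$.

*Bounded $r$.* By (1), each $M\times2r$ matrix $[\mathbf G_i,\mathbf G_j]$ has rank less than $M$. Since $\mathbf\Phi$ has rank $M\le 2r$, this is a nontrivial polynomial relation on $(\mathbf A_i,\mathbf A_j)$ over $K_\emptyset$. Apply this to $\lfloor L/2\rfloor$ disjoint pairs. Genericity and (3) give $\lfloor L/2\rfloor\le M(N-M)\le2rN$. Hence $\ell$ is bounded, a contradiction.

*Unbounded $r$.* Keep only
$$
L'=\min\{L,\lceil N\sqrt{2r+1}/r\rceil\}
$$
of the classes. The kernel still separates them. Their load satisfies $\ell'\sim\min\{\ell,\sqrt{2r+1}\}$. Moreover, $L'\to\infty$ and $L'/N=\ell'/r\to0$.

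Apply Theorem 4 to these classes. We have $\lambda\sim\ell'=O(\sqrt r)$. For large $r$, (12) gives $M<2r$ and $g\ge\eta r$. The three subtracted terms in (2) are then $O(r/N)$, $O(r^{-1/4})$ and $1/L'$, and all tend to zero. Therefore
$$
M\ge(1-o(1))\frac{L'\lambda r}{N}=(1-o(1))\,\ell'^2,
$$
which contradicts (12).

### C. Part (ii)

Theorem 1 and [5] give
$$
M=M_\infty\le(1+o(1))\frac{L^2}{k(k-1)}\le(1+o(1))\,r.
$$
Here $r\to\infty$ and $L=O(\sqrt r)$, so $g\sim r$ and $\lambda\sim L/(k-1)=O(\sqrt r)$. The bracket in (2) equals $1-M/N-o(1)$, and $1-M/N\ge1/2-o(1)$. Dividing (2) by $N-M$ gives
$$
M\ge(1-o(1))\frac{L\lambda r}{N}=(1-o(1))\frac{L^2}{k(k-1)}.\qquad∎
$$
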